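# A Short Proof of the Criterion for Kinks in the Efficient (μ, σ²)-Set of the Markowitz Model

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

Consider $n$ securities with expected returns $M'=(\mu_1,\ldots,\mu_n)$ and covariance matrix $\mathcal C$. Write $\mu_{\min}$ and $\mu_{\max}$ for the smallest and the largest $\mu_j$, and $\mathbf 1$ for the vector of ones. A **portfolio** is a vector $X$ with

$$X\ge 0,\qquad \mathbf 1'X=1. \tag{1.1}$$

Its mean is $\mu(X)=M'X$ and its variance is $\sigma^2(X)=X'\mathcal CX$. It is **efficient** if no portfolio has at least its mean and at most its variance with one of these inequalities strict.

Let

$$\varphi(t)=\min\{\sigma^2(X)\mid X\text{ a portfolio},\ \mu(X)\ge t\}\qquad (t\le\mu_{\max}). \tag{1.2}$$

This function is nondecreasing. It is also convex, because $\sigma^2$ is convex and a mixture of two minimizers is feasible for the corresponding mixture of their targets. An efficient portfolio $\bar X$ satisfies $\sigma^2(\bar X)=\varphi(\mu(\bar X))$. The **efficient frontier** is the graph of $\varphi$ from the minimum variance point onwards, and to the left of that point $\varphi$ is constant. Differentiability of the frontier will mean differentiability of $\varphi$.

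Kriens, Strijbosch and Vörös (1994, theorem 5.1), henceforth KSV, consider a corner portfolio with mean in $(\mu_{\min},\mu_{\max})$, for $\mathcal C$ positive definite. They show that the frontier is nondifferentiable there exactly when the portfolio is represented by a basis whose securities all have the same expected return. Both of their proofs solve the Kuhn-Tucker equations for the portfolio as a function of a parameter.

Here the portfolio is kept fixed and the equations are solved for the multipliers, which takes one scalar product. The theorem can then be read off. The only result taken for granted in its proof is the following elementary property of a convex function of one variable (cf. Rockafellar (1970), sections 23-24):

> At an interior point of the domain the left and right derivatives exist, and the slopes of the supporting lines form the closed interval between them. In particular, the function is nondifferentiable there iff it has more than one supporting line there.

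Section 2 recalls the terms in which the theorem is stated, section 3 computes the multipliers and section 4 proves the theorem. Section 5 compares the proof with earlier work. Section 6, on which nothing else depends, treats general linear constraints. The matrix $\mathcal C$ is positive definite throughout, and no nondegeneracy assumption is made.

## 2 Bases and representations

Markowitz's algorithm minimizes $\sigma^2(X)-\lambda\mu(X)$ for all $\lambda\ge0$ by solving the Kuhn-Tucker system

$$V=2\mathcal CX+u\mathbf 1-\lambda M,\qquad \mathbf 1'X=1, \tag{2.1}$$

$$X\ge0,\qquad V\ge0,\qquad V'X=0. \tag{2.2}$$

A **basis** is specified by the set $K$ of indices of its basic $x$-variables. Its solution is the solution of (2.1) with

$$x_j=0\quad(j\notin K),\qquad v_j=0\quad(j\in K). \tag{2.3}$$

Every nonempty $K$ is a basis, that is, the square system (2.1), (2.3) is nonsingular. Indeed, a solution of the homogeneous system has $0=V'X=2X'\mathcal CX$, so $X=0$, and then $V=u\mathbf 1$ vanishes by (2.3).

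We say that $K$ **holds** at $\lambda\ge0$ if its solution satisfies (2.2). The solution is affine in $\lambda$, so these values form an interval. As in section 2 of KSV, a basis is discarded if this interval is a single point. Thus $K$ is a **representation** of $\bar X$ if it holds at more than one value of $\lambda$ and yields $\bar X$ at one or more of these values. Basic variables are allowed to be zero. The **corner portfolios** are the efficient portfolios at which the algorithm changes basis.

## 3 Explicit expressions for the multipliers

Fix a portfolio $X$. Equation (2.1) gives $V'X=2\sigma^2(X)+u-\lambda\mu(X)$. So exactly one value of $u$ makes $V'X=0$, and for this value $V=V(X,\lambda)$ has the components

$$v_j(X,\lambda)=2\big[(\mathcal CX)_j-\sigma^2(X)\big]-\lambda\big[\mu_j-\mu(X)\big]. \tag{3.1}$$

Hence $X$ solves (2.1), (2.2) iff $V(X,\lambda)\ge0$. The next lemma is the usual first order optimality test, proved here for completeness.

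**Lemma 3.1**

Let $X$ be a portfolio and $\lambda\ge0$. The line $\ell$ with slope $\lambda$ through $(\mu(X),\sigma^2(X))$ supports $\varphi$ at $\mu(X)$ iff $V(X,\lambda)\ge0$.

**Proof**

Since $\varphi(\mu(X))\le\sigma^2(X)$, the line supports $\varphi$ at $\mu(X)$ iff $\ell\le\varphi$. By (1.2) and $\lambda\ge0$, this means that no portfolio $Y$ has its point $(\mu(Y),\sigma^2(Y))$ below $\ell$. With $V=V(X,\lambda)$, the height of that point above $\ell$ is

$$\sigma^2(Y)-\sigma^2(X)-\lambda[\mu(Y)-\mu(X)]=V'Y+(Y-X)'\mathcal C(Y-X). \tag{3.2}$$

If $V\ge0$, this is nonnegative. If $v_j<0$, take $Y=(1-\varepsilon)X+\varepsilon E_j$, where $E_j$ is the $j$-th unit vector. As $V'X=0$, the height is $\varepsilon v_j+O(\varepsilon^2)$, which is negative for small $\varepsilon>0$. ∎

## 4 A necessary and sufficient condition for nondifferentiability

**Theorem 4.1**

Let the constraints be (1.1) and let $\mathcal C$ be positive definite. Let $\bar X$ be an efficient portfolio with mean $\bar\mu<\mu_{\max}$, for instance a corner portfolio with $\bar\mu\in(\mu_{\min},\mu_{\max})$. The efficient frontier is nondifferentiable at $\bar\mu$ iff $\bar X$ has a representation $K$ with $\mu_i=\mu_j$ for all $i,j\in K$.

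**Proof**

*Sufficient.* All portfolios made up of securities in $K$ have the same mean, and $\bar X$ is one of them. So at every $\lambda$ where $K$ holds, its portfolio has mean $\bar\mu$, and lemma 3.1 gives a supporting line at $\bar\mu$ with slope $\lambda$. There is more than one such $\lambda$, so $\varphi$ is nondifferentiable at $\bar\mu$.

*Necessary.* The slopes of the supporting lines at $(\bar\mu,\sigma^2(\bar X))$ fill an interval $\Lambda\subset[0,\infty)$ of positive length. Put $K=\{j\mid \bar x_j>0\}$. For $\lambda\in\Lambda$ we have $V(\bar X,\lambda)\ge0$ by lemma 3.1, and $V(\bar X,\lambda)'\bar X=0$. Therefore

$$v_j(\bar X,\lambda)=0\qquad(j\in K,\ \lambda\in\Lambda). \tag{4.1}$$

So $K$ holds and yields $\bar X$ throughout $\Lambda$, which makes it a representation. Moreover the coefficient of $\lambda$ in (4.1) must vanish. By (3.1) this says that $\mu_j=\bar\mu$ for all $j\in K$. ∎

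The following remarks are supplements to the theorem.

**Remark 4.1**

In a degenerate problem, a run of the algorithm may use bases other than the set $K$ just chosen. The theorem remains true if only the bases retained in one complete run are admitted. Only necessity needs an argument.

The finitely many retained bases cover all but finitely many $\lambda\ge0$, so one of them holds at two values in $\Lambda$. At each of these values its portfolio lies on the supporting line with that slope. It therefore equals $\bar X$, since (3.2) with $X=\bar X$ is positive for $Y\ne\bar X$. So for every $j$ in this basis $v_j(\bar X,\cdot)$ has two zeros, and $\mu_j=\bar\mu$ by (3.1).

**Remark 4.2**

Formula (3.1) also gives the size of the kink. For $\mu_j\ne\bar\mu$ put

$$q_j=\frac{2[(\mathcal C\bar X)_j-\sigma^2(\bar X)]}{\mu_j-\bar\mu}.$$

The supporting slopes at $\bar\mu$ are the $\lambda\ge0$ with $V(\bar X,\lambda)\ge0$. The inequalities with $\mu_j=\bar\mu$ do not involve $\lambda$, and they are satisfied because a supporting line exists. The remaining ones give the left and right derivatives:

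$$\varphi'_L(\bar\mu)=\max\big(\{0\}\cup\{q_j\mid\mu_j<\bar\mu\}\big),\qquad \varphi'_R(\bar\mu)=\min\{q_j\mid\mu_j>\bar\mu\}. \tag{4.2}$$

**Remark 4.3**

The convention of discarding bases that hold at a single value is essential. Take

$$M=\begin{pmatrix}1\\3\\5\end{pmatrix},\qquad \mathcal C=\begin{pmatrix}3&3&-1\\3&11&c\\-1&c&75\end{pmatrix},\qquad \bar X=\begin{pmatrix}0\\1\\0\end{pmatrix},$$

so that $V(\bar X,\lambda)'=2(\lambda-8,\ 0,\ c-11-\lambda)$. For $c=23$ this is the example of Markowitz used by KSV, and there is a kink with slopes 8 and 12. For $c=19$ the matrix is still positive definite (its leading minors are 3, 24 and 592) and $\bar X$ is still efficient. Now the basis $\{2\}$ holds only at $\lambda=8$, and the frontier is differentiable at $\bar\mu=3$.

**Remark 4.4**

One may prefer to continue the frontier to the left by its inefficient branch. This amounts to writing $\mu(X)=t$ in (1.2) and admitting all real $\lambda$. Lemma 3.1 and theorem 4.1, with $\bar\mu\in(\mu_{\min},\mu_{\max})$, then hold with the same proofs.

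## 5 Relations with proofs in the literature

Theorem 4.1 contains theorem 5.1 of KSV, which in turn unites and extends results of Vörös (1987) and Kriens (1989). The first proof in KSV uses:

a. the piecewise parabolic shape of the frontier and the relation $d\sigma^2/d\mu=\lambda$, quoted from Markowitz (1987) and Kriens and van Lieshout (1988);

b. a uniqueness lemma for efficient portfolios;

c. a block inversion of the basis matrix, which gives the basic $x$-variables in the form $A+D\lambda$;

d. the equivalence between nondifferentiability and $D=0$ for some basis;

e. an evaluation of $D$, done separately for one and for several basic $x$-variables.

Their second proof adds a riskless asset and relies on the tangency property of the enlarged model. It solves that model by means of three constants built from the inverse covariance matrix of the basis.

The proof above needs none of these steps. For sufficiency, one does not have to show that the portfolio stays fixed as $\lambda$ varies. It is enough that its mean stays fixed, and that is immediate. For necessity, (4.1) delivers the basis and the equality of the means together.

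The ingredients are classical. The correspondence between multipliers and supporting slopes is standard convex analysis (Rockafellar (1970), section 29). The equation $v_j=0$ is the familiar security market line relation for the securities held.

Dybvig (1984) observed that the securities held at a kink have equal expected returns, and that this alone does not force a kink. Remark 4.3 illustrates his observation. Vörös, Kriens and Strijbosch (1999) gave a sufficient condition for a kink. These two papers are cited from memory, and their proofs were not available for a line by line comparison. No priority is claimed for the idea behind the necessity part or for (4.2). What is offered here is the reduction of the whole equivalence, including its assertion about bases, to (3.1) and (3.2).

Best and Grauer (1991) treat mean-variance problems by general parametric quadratic programming. Berkelaar, Jansen, Roos and Terlaky (1996) study differentiability of the optimal value of convex quadratic programs without nondegeneracy assumptions. A span condition similar to (6.2) below appears for the constrained LASSO path in Schmelzer and Hastie (2026, corollary 1).

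## 6 The portfolio selection problem with general linear constraints

Replace $\mathbf 1'X=1$ by a system $\mathcal AX=B$ that includes it. Here $\mathcal A$ has $m$ rows, rank $m$ and columns $\mathcal A_j$. The function $\varphi$ is now defined up to the largest attainable mean, and (2.1) becomes

$$V=2\mathcal CX+\mathcal A'U-\lambda M,\qquad \mathcal AX=B. \tag{6.1}$$

By the argument of section 2, $K$ is a basis iff the columns $\mathcal A_j$ $(j\in K)$ have rank $m$.

In place of (3.2) we use the Kuhn-Tucker theorem for linear constraints: a feasible $X$ minimizes $\sigma^2-\lambda\mu$ iff (6.1), (2.2) hold for some $U$ and $V$. As in lemma 3.1, for $\lambda\ge0$ this is the case iff the line with slope $\lambda$ through $(\mu(X),\sigma^2(X))$ supports $\varphi$ at $\mu(X)$.

**Theorem 6.1**

In this model, with $\mathcal C$ positive definite, let $\bar X$ be efficient with mean $\bar\mu$ below the largest attainable mean. The frontier is nondifferentiable at $\bar\mu$ iff $\bar X$ has a representation $K$ such that, for some $m$-vector $W$,

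$$\mu_j=\mathcal A_j'W\qquad(j\in K). \tag{6.2}$$

**Proof**

*Sufficient.* Every feasible portfolio made up of securities in $K$ has mean $W'B$. So the proof of theorem 4.1 applies.

*Necessary.* Let $\lambda$ be one of the infinitely many supporting slopes at $\bar\mu$. The vectors $U$ for which $\bar X$ solves (6.1), (2.2) form a nonempty polyhedron. It contains no line, because $\mathcal A$ has rank $m$, and so it has a vertex. At a vertex, the columns indexed by $K=\{j\mid v_j=0\}$ have rank $m$, and $\bar X$ vanishes outside $K$. Thus $K$ is a basis that holds at $\lambda$ and yields $\bar X$.

There are finitely many bases, so some $K$ arises for two values $\lambda_1\ne\lambda_2$ and is a representation. Subtracting the two instances of (6.1) gives $(\lambda_1-\lambda_2)\mu_j=\mathcal A_j'(U_1-U_2)$ for $j\in K$, which is (6.2). ∎

**Remark 6.1**

Let $D$ and $G$ be the coefficients of $\lambda$ in $X$ and $U$ for the basis $K$. Then $\mathcal AD=0$, the vector $D$ vanishes outside $K$, and $2\mathcal CD+\mathcal A'G-M$ vanishes on $K$. Hence $M'D=2D'\mathcal CD$, and

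$$(6.2)\ \Rightarrow\ M'D=0\ \Rightarrow\ D=0\ \Rightarrow\ (6.2).$$

At the points covered by theorem 6.1, this gives conditions 2 and 3 in section 4 of KSV without their restriction to nondegenerate models.
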